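\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\ind{{\mathbf 1}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\mB}{{\rm B}}\newcommand{\mC}{{\rm C}}\newcommand{\mH}{{\rm H}}
\newcommand{\mJ}{{\rm J}}\newcommand{\mK}{{\rm K}}\newcommand{\mN}{{\rm N}}
\newcommand{\mP}{{\rm P}}\newcommand{\mQ}{{\rm Q}}\newcommand{\mR}{{\rm R}}
\newcommand{\mS}{{\rm S}}\newcommand{\mU}{{\rm U}}\newcommand{\mV}{{\rm V}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Spectral Edge in Clustering\\ from Sparse Pairwise Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weighted non-backtracking operator used to cluster $n$ items from about $\alpha n/2$ random pairwise measurements. For any number of symmetric clusters, any measurement distributions and any bounded weights, we determine the radius of the bulk of its spectrum and all the eigenvalues outside the bulk. Above the percolation threshold, the radius is $\inf_{0<q\le2}(\alpha\EE|W|^q)^{1/q}$, where $W$ is the weight of a typical edge. It can be strictly smaller than the second moment value found in earlier bounds. We also obtain the exact condition under which the informative eigenvalue separates from the bulk. It is weaker than the second moment condition, and for two clusters we show that it generically suffices for partial recovery.
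\end{abstract}

\section{Introduction}

\subsection{Problem and model}
We work in the symmetric model of Saade, Lelarge, Krzakala and Zdeborov\'a \cite{SLKZ}. Each item $i\in[n]$ has an independent uniform label $c_i\in[k]$, where $k\ge2$. On each of the $m$ edges of an independent graph $G\sim\mathcal G(n,\alpha/n)$ we observe a measurement $s_{ij}$, drawn from $p_{\rm in}$ if $c_i=c_j$ and from $p_{\rm out}$ otherwise. The measurement space is arbitrary, and all parameters are fixed as $n\to\infty$. Given a weight function $w$ with values in $[-1,1]$, we put $w_{ij}=w(s_{ij})$ and define
\[
\mB_{(a\to b),(c\to d)}=w_{cd}\,\ind(a=d)\ind(b\ne c),\qquad \mC_{i,(c\to d)}=w_{cd}\,\ind(i=d).
\]
The eigenvalues of $\mB$ are ordered as $|\lambda_1|\ge\dots\ge|\lambda_{2m}|$. Let $W=w(s)$, where $s$ has law $(p_{\rm in}+(k-1)p_{\rm out})/k$, and let $w_{\max}$ be the essential supremum of $|W|$. The mean weights have eigenvalues
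\[
\mu_1=\alpha\EE W,\qquad \mu_2=\dots=\mu_k=\frac\alpha k\int w\,(p_{\rm in}-p_{\rm out}).
\]
The weights proposed in \cite{SLKZ} are
\begin{equation}\label{optimal}
w=\frac{p_{\rm in}-p_{\rm out}}{p_{\rm in}+(k-1)p_{\rm out}},
\end{equation}
for which $\mu_1=0$ and $\mu_2=\alpha/\alpha_c$, with $\alpha_c=1/\EE W^2$. We allow any $w$, because in practice (\ref{optimal}) is only known approximately.

Claim 1 of \cite{SLKZ} concerns the weights (\ref{optimal}), two clusters and a finite alphabet. It states that $|\lambda_1|\le\sqrt{\alpha/\alpha_c}+o(1)$ when $\alpha<\alpha_c$. When $\alpha>\alpha_c$, it states that this bound holds for $|\lambda_2|$, and that $\lambda_1=\alpha/\alpha_c+o(1)$ has an informative eigenvector. Our aim is to replace such bounds by exact limits. The answer is expressed through
\begin{equation}\label{radius}
\rho(q)=\big(\alpha\EE|W|^q\big)^{1/q},\qquad r_*=\inf_{0<q\le2}\rho(q),\qquad r_1=\min_{1\le q\le2}\rho(q).
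\end{equation}

\subsection{Motivation and related work}
A spectral algorithm has to tell informative eigenvalues from noise, so one needs to know where the noise ends. Without weights, the upper bound $\sqrt\alpha$ on the bulk is due to Bordenave, Lelarge and Massouli\'e \cite{BLM}. Stephan and Massouli\'e \cite{SM} treated general weights. They show that each $\mu_i$ of modulus larger than $\max(\rho(2),w_{\max})$ gives an eigenvalue of $\mB$, and that the other eigenvalues are asymptotically bounded by this maximum. This settles the claim of \cite{SLKZ} for $\alpha>\alpha_c$. In the other direction, McKenzie \cite{McK} proved, without weights, that $|\lambda_j|\ge\sqrt\alpha-o(1)$ for each fixed $j$ when $\alpha>1$. For directed graphs, see \cite{CZ}.

Several of our tools come from earlier work. The optimization over $q$ in (\ref{radius}) is familiar from directed polymers and random networks on trees \cite{DES,LP}. The link between the edge of the spectrum and the instability of a trivial cavity solution was predicted in \cite{SKZ}. Section \ref{sec:light} adapts the log-determinant argument of \cite{McK}. Our upper bound uses the tangle-free property and the telescoping of \cite{BLM}, with walks whose length is a large multiple of $\log n$, as in \cite{MNS}.

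\subsection{Outline and main results}
We prove that the bulk has radius exactly $r_*$ whenever $\alpha\PP(W\ne0)>1$. A positive fraction of the eigenvalues lie outside any smaller disc, and boundedly many lie outside any larger one. If $r_*\le w_{\max}$, the edge is reached by linearly many \emph{real} eigenvalues. The outliers are roots of the weights of short cycles, together with those $\mu_i$ for which $|\mu_i|>r_1$.

This strengthens both parts of the claim. Below $\alpha_c$, unless $|W|$ takes a single nonzero value, there is an interval of rates above percolation on which $r_*<\sqrt{\alpha/\alpha_c}$. For example, let $\alpha=2$, and let $|W|$ equal $1$ with probability $1/8$ and $1/100$ otherwise. Then $r_*\le\rho(1/2)<0.19$, whereas $\sqrt{\alpha/\alpha_c}>0.5$ and the bound of \cite{SM} is $1$.

For general weights, the informative eigenvalue can separate before it exceeds $\rho(2)$. Take $k=2$, $w(s)=s$, and $p_{\rm in},p_{\rm out}$ uniform on $[0,1]$ and $[-1,0]$. The condition of \cite{SM} is $\alpha>2$, and $\mu_2>\rho(2)$ means $\alpha>4/3$. The exact condition is $\alpha>2/\sqrt e\approx1.21$.

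Section \ref{sec:operators} presents the operators and an inequality on the inertia of the Bethe Hessian, which is the main new tool for the lower bound. Section \ref{sec:spectral} states and proves the results. We write w.h.p.\ for ``with probability tending to $1$'', and $\kappa$ for constants that may change from line to line.

\section{Operators}\label{sec:operators}

\subsection{The non-backtracking operator}
Let $(\mS f)_{a\to b}=f_a$, $(\mJ x)_{a\to b}=w_{ab}x_{b\to a}$ and $\mK=\mS\mS^T-I$. Then $\mC=\mS^T\mJ$ and $\mB=\mK\mJ$, where $\mK$ and $\mJ$ are symmetric. A vertex of degree $d\ge1$ contributes to $\mK$ one eigenvalue $d-1$ and $d-1$ eigenvalues $-1$.

\subsection{The Bethe Hessian}
In this subsection we discard the edges of weight zero, which only add zero eigenvalues to $\mB$. Fix $u>0$ with $\PP(u|W|=1)=0$ and put $\omega_e=uw_e$. An edge is \emph{heavy} if $|\omega_e|>1$, and $m_{\rm hv}$ is the number of heavy edges. Set
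\[
\Delta=-u\mJ(I+u\mJ)^{-1},\qquad \mH=I+\mS^T\Delta\mS,\qquad \mQ=\mS\mS^T+\Delta^{-1}=\mK-(u\mJ)^{-1}.
\]
The matrix $\mH$ is the Bethe Hessian of \cite{SLKZ} at the point $1/u$. Each edge adds $\omega^2/(1-\omega^2)$ to two diagonal entries and $-\omega/(1-\omega^2)$ to two off-diagonal entries. The weighted Ihara--Bass formula \cite{WF}, valid also for complex $u$, is
\begin{equation}\label{ihara}
\det(I-u\mB)=\det\mH\ \prod_e(1-\omega_e^2).
\end{equation}
Let $n_\pm$ count positive and negative eigenvalues. The matrix $\Delta^{-1}$ has eigenvalues $-1\pm1/\omega_e$, so $n_+(\Delta^{-1})=m-m_{\rm hv}$. The two Schur complements of $\left(\begin{smallmatrix}-I&\mS^T\\ \mS&\Delta^{-1}\end{smallmatrix}\right)$ are $\mQ$ and $-\mH$. By additivity of inertia,
\begin{equation}\label{inertia}
n_+(\mQ)-m=n_-(\mH)-m_{\rm hv}.
\end{equation}

\begin{lemma}\label{lem:real}
The matrix $\mB$ has at least $m_{\rm hv}-n_-(\mH)$ eigenvalues in $[1/u,\infty)$.
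\end{lemma}
\begin{IEEEproof}
The symmetric matrix $\mK-z\mJ^{-1}=(\mB-z)\mJ^{-1}$ has $m$ positive eigenvalues for large $z$, and equals $\mQ$ at $z=1/u$. By (\ref{inertia}), at least $m_{\rm hv}-n_-(\mH)$ of its ordered eigenvalues vanish somewhere on $[1/u,\infty)$. If $j$ of them vanish at the same $z$, then $\dim\ker(\mB-z)\ge j$.
\end{IEEEproof}

To \emph{split} a vertex is to replace it by two vertices and divide its edges between them. This leaves $m_{\rm hv}$ unchanged.

\begin{lemma}\label{lem:index}
Let $\eps>0$. W.h.p., for every graph obtained from $G$ by splitting vertices, $\mH$ has at most $m_{\rm hv}+\eps n$ eigenvalues below $-\eps$.
\end{lemma}
\begin{IEEEproof}
For a set $F$ of edges of any finite graph and $y\in[0,\infty)^F$, define
\[
P_{F,y}(x)=\EE\det\Big(x-\mK_F-\sum_{e\in F}\pm\sqrt{y_e}\,T_e\Big).
\]
The matrices act on the directed edges of $F$, the matrix $T_e$ exchanges the two orientations of $e$ and vanishes elsewhere, and the signs are independent and uniform. Each $\pm T_e$ is a positive semidefinite matrix of rank one minus a fixed matrix. The expected characteristic polynomial of a fixed symmetric matrix plus independent positive semidefinite rank one matrices, each taking two values, is real-rooted \cite{MSS}. So $P_{F,y}$ is real-rooted. Its roots sum to zero, and
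\[
P_{F,y}=P_{F,y}\big|_{y_e=0}-y_e\,P_{F\setminus e,\,y}.
\]

We claim that $P_{F,y}$ has at most $|F|$ positive roots. The value $P_{F,y}(0)$ is a nonzero polynomial in $y$, so by perturbing $y$ we may assume $P_{F,y}(0)\ne0$. We now use induction on the number of nonzero $y_e$. If $y=0$, then $\mK_F$ is invertible, so every vertex of $F$ has degree at least two. There are thus at most $|F|$ vertices, and each gives one positive root.

Otherwise pick $y_e>0$ and view $P_{F,y}(0)$ as an affine function of this coordinate. If it has no zero on $[0,y_e]$, decrease the coordinate to $0$; no root crosses the origin. If it has one, then $P_{F\setminus e,y}(0)\neq0$ and there is no zero on $[y_e,\infty)$. Increase the coordinate to infinity. Again no root crosses the origin. All roots but two converge to those of $P_{F\setminus e,y}$, and the last two go to $+\infty$ and $-\infty$. In both cases the induction hypothesis proves the claim.

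We return to $G$. Deleting an edge changes $\mH$ by rank two. After deleting at most $\eps n/4$ edges, we may therefore assume that the degrees, $1/|\omega_e|$ and $1/|1-\omega_e^2|$ are bounded by a constant $\kappa$, and that the girth exceeds any prescribed $\ell_0$. Splitting preserves these properties. Take for $F$ all the edges, and $y_e=\omega_e^{-2}$. For $j\le\ell_0$, the trace of $\mQ^j$ does not depend on the signs of the weights. By Newton's identities, it equals the $j$-th power sum of the roots of $P_{F,y}$. These roots and the eigenvalues of $\mQ$ lie in an interval depending only on $\kappa$, outside which all the averaged determinants are positive.

Given $\eps'>0$, approximate by a polynomial a continuous function lying between $\ind(x>\eps')$ and $\ind(x>0)$. For large $\ell_0$ this gives $n_+(\mQ-\eps')\le m+\eps n/2$. For small $\eps'$, replacing $\Delta^{-1}$ by $\Delta^{-1}-\eps'$ preserves its inertia and moves $\mH$ by less than $\eps$ in norm. The corresponding identity (\ref{inertia}) completes the proof.
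\end{IEEEproof}

\subsection{Belief propagation}
We compute the resolvent of $\mH$ by Gaussian belief propagation. The weighted graph converges locally, in probability, to the Galton--Watson tree with Poisson$(\alpha)$ offspring and independent weights distributed as $W$. We call its root $o$.

On this tree and its subtrees, $\mH$ is essentially self-adjoint, by an argument from \cite{BCC}. Call $v$ rough if the sum of $|\mH_{vv'}|$ over its children exceeds $\kappa$. For large $\kappa$, the mean number of children of $v$ counted on this event is below one, so no infinite path is entirely rough. Stopping each ray at its first non-rough vertex of depth at least $h$ gives a finite tree $\mathcal T_h$. If $f\in\ell^2$ and $\mH f=\pm if$, then the imaginary part of $\sum_{\mathcal T_h}\bar f_v(\mH f)_v$ gives $\sum_{\mathcal T_h}|f_v|^2\le\kappa\sum_{|v|\ge h}|f_v|^2$. Hence $f=0$.

It follows, as in \cite{BL}, that for $\im\zeta>0$ the entries of $(\mH+\zeta)^{-1}$ near a typical vertex converge to those of the tree. In particular, the empirical spectral measure of $\mH$ converges in probability to a deterministic measure $\nu_u$. Let $1/(1+g_v)$ be the entry at $v$ of $(\mH+\zeta)^{-1}$ for the subtree of descendants of $v$. Schur's formula gives
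\begin{equation}\label{bp}
g_v=\zeta+\sum_{v'\text{ child of }v}\phi_{\omega_{vv'}}(g_{v'}),\qquad
\phi_\omega(g)=\frac{\omega^2g}{1+(1-\omega^2)g}=\frac{\omega^2\beta}{1-\omega^2\beta},\qquad \beta=\frac g{1+g}.
\end{equation}
At $\zeta=0$ there is a trivial fixed point $g=0$. The next lemma says that it is unstable when $ur_*>1$.

\begin{lemma}\label{lem:unstable}
Let $\alpha\PP(W\ne0)>1$ and $ur_*>1$. There are $\alpha'<\alpha$ and $\delta\in(0,1)$ with the following property. Let the vertices of the weighted Poisson$(\alpha')$ tree carry variables such that $\im g_v>0$ and $\im g_v\ge\sum_{v'}\im\phi_{\omega_{vv'}}(g_{v'})$. Suppose that for each $h$, given the weighted tree up to depth $h$, the variables at depth $h$ are independent copies of $g_o$. Then $\PP(|g_o|>\delta)>\delta$.
\end{lemma}
\begin{IEEEproof}
Choose $\alpha'$ so that the convex function $\psi(q)=\log(\alpha'\EE[|uW|^q;W\ne0])$ is positive on $[0,2]$. With $x=\min(0,\psi'(2))$ we have $\inf_{q\ge0}(\psi(q)-qx)>-2x\ge0$. By Cram\'er's theorem, for large $h_0$ and $a=e^{h_0x}$,
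\[
M_0:=(\alpha')^{h_0}\,\PP(|\omega_1\cdots\omega_{h_0}|\ge a)>a^{-2}\ge1.
\]
Paths of length $h_0$ with weight at least $a$ in modulus therefore generate a Galton--Watson process of mean $M_0$ and finite variance. Call its survival probability $2\pi_0$. On survival it grows like $M_0^i$. Let $\omega_v$ be the product of the weights from $o$ to $v$, and let the $\xi_v$ be independent Bernoulli$(\pi_0)$ variables. Since $M_0a^2>1$, some multiple $h$ of $h_0$ satisfies
\[
\PP\Big(\sum_{|v|=h}\omega_v^2\xi_v>2\Big)\ge\tfrac32\pi_0 .
\]
Choose $y>0$ with $\PP(\im g_o>y)\le\pi_0\le\PP(\im g_o\ge y)$. Suppose that $\PP(|g_o|>\delta)\le\delta$. If $\delta$ is small, then with probability at least $1-\pi_0/4$ all variables up to depth $h$ have modulus at most $\delta$. Since $\im\phi_\omega(g)=\omega^2\im g/|1+(1-\omega^2)g|^2$, we then have $\im g_o\ge\frac12\sum_{|v|=h}\omega_v^2\im g_v$. Thus $\PP(\im g_o>y)\ge5\pi_0/4$, a contradiction.
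\end{IEEEproof}

\section{Properties of the non-backtracking operator}\label{sec:spectral}

For a cycle $\gamma$ of $G$, let $w_\gamma$ be the product of its weights. Let $\Pi_\ell$ have the law of $w_\gamma$ for a given cycle of length $\ell\ge3$. Eigenvalues are counted with multiplicity.

\begin{theorem}\label{thm:bulk}
Let $\alpha\PP(W\ne0)>1$ and $0<r<r_*$. There is $\delta_0>0$ such that, w.h.p.:
\begin{itemize}
\item[(i)] At least $\delta_0n$ eigenvalues of $\mB$ have modulus larger than $r$.
\item[(ii)] If $r<w_{\max}$, at least $\delta_0n$ eigenvalues are real and larger than $r$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:out}
Let $r>r_*$ satisfy $r\ne|\mu_i|$ for all $i$ and $\PP(|\Pi_\ell|=r^\ell)=0$ for all $\ell$. W.h.p., the eigenvalues of $\mB$ of modulus larger than $r$ can be matched one to one, with error $o(1)$, with the roots of modulus larger than $r$ of
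\[
\prod_{i:\,|\mu_i|>r_1}(z-\mu_i)\ \prod_{\gamma}\big(z^{|\gamma|}-w_\gamma\big)^2 .
\]
Their number is bounded in probability.
\end{theorem}

\begin{theorem}\label{thm:vec}
Let $k=2$ and $\sigma_i=2c_i-3$. Suppose that $|\mu_2|>r_1$, that $|\mu_2|\ne|\mu_1|$, and that $\PP(\Pi_\ell=\mu_2^\ell)=0$ for all $\ell$. The eigenvector $v$ of the eigenvalue $\mu_2+o(1)$ can be scaled so that the empirical law of $(\sigma_i,(\mC v)_i)$ converges in probability to the law of a pair $(\sigma,Z)$ with $\EE[Z\,|\,\sigma]=\sigma$. Thresholding $\mC v$ at a suitable constant then classifies correctly a fraction of the items whose limit exceeds $1/2$.
\end{theorem}

The conditions on $r$ in Theorem \ref{thm:out} exclude only countably many values above $r_*$. For the weights (\ref{optimal}), we obtain the sharp form of the eigenvalue statements in \cite{SLKZ}.

\begin{corollary}\label{cor}
Use the weights (\ref{optimal}), with any $k\ge2$, and let $\alpha\PP(W\ne0)>1$.
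\begin{itemize}
\item[(i)] If $\alpha\le\alpha_c$, then $|\lambda_j|\to r_*$ in probability whenever $j\to\infty$ and $j=o(n)$. For $r$ as in Theorem \ref{thm:out},
\[
\PP(|\lambda_1|\le r)\to\exp\Big(-\sum_{\ell\ge3}\frac{\alpha^\ell}{2\ell}\PP(|\Pi_\ell|>r^\ell)\Big).
\]
Moreover, $r_*<\sqrt{\alpha/\alpha_c}$ if and only if $\alpha<\alpha_f:=\alpha_c\exp(\alpha_c\EE[W^2\log W^2])$.
\item[(ii)] If $\alpha>\alpha_c$, then in probability $\lambda_j\to\alpha/\alpha_c$ for $j<k$, and $|\lambda_j|\to\sqrt{\alpha/\alpha_c}$ for $k\le j=o(n)$.
\end{itemize}
\end{corollary}

By Jensen's inequality, $\alpha_f\PP(W\ne0)>1$ unless $|W|$ takes a single nonzero value. The term $\ell=4$ above shows that the bound on $|\lambda_1|$ in Claim 1(i) of \cite{SLKZ} fails with positive probability when $w_{\max}>\sqrt{\alpha/\alpha_c}$. By Theorem \ref{thm:out}, it holds in all other cases.

\subsection{Proof of Theorem \ref{thm:bulk} when $r<w_{\max}$}
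We show that splitting suitable vertices creates linearly many negative eigenvalues of $\mH$. By Lemma \ref{lem:index}, the original graph must then have had far fewer than $m_{\rm hv}$ of them, and Lemma \ref{lem:real} applies.

\emph{Choice of $u$.} We first check that $\nu_u(\{0\})=0$ for almost every $u$. Let $x_j$ be the eigenvalues of $\mH$. Rotfel'd's inequality says that $X\mapsto\log\det(I+|X|)$ is subadditive. Together with (\ref{ihara}), it gives
\[
\sum_j\log^-|x_j|\le n+\sum_e\Big[2\log\Big(1+\frac{|\omega_e|}{|1-|\omega_e||}\Big)+\log|1-\omega_e^2|\Big]+\sum_i\log^-|1-u\lambda_i| .
\]
The integral of the right side over a compact interval of positive $u$ is at most $\kappa(n+m)$. By Fatou's lemma, $\int\log^-|x|\,d\nu_u<\infty$ for almost every $u$. Fix such a $u$ with $r<1/u<\min(r_*,w_{\max})$ and $\PP(u|W|=1)=0$. Take $\alpha',\delta$ from Lemma \ref{lem:unstable}.

\emph{Spiders.} Choose $1<\omega_-\le\omega_+$ with $\PP(\omega_-\le u|W|\le\omega_+)>0$. Choose $D$ with $\PP({\rm Bin}(D,\delta)\le1)\le1/24$, and put $L=24D$. Choose lengths $2\le\ell_1<\dots<\ell_L$ so that the intervals
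\[
I_j=\big[\omega_+^{-2\ell_j}/(20D),\ 20D\,\omega_-^{-2\ell_j}\big]
\]
are disjoint and lie below $\delta/2$. Color each vertex independently, blue with probability $\alpha'/\alpha$ and red otherwise. A \emph{spider} of class $j$ is a component of the red subgraph which, together with all its incident edges, forms a star with $2D$ legs of $\ell_j$ edges each. We require that the legs end at blue \emph{feet} and that all these edges satisfy $\omega_-\le|\omega_e|\le\omega_+$.

There are $(\varrho_j+o(1))n$ spiders of class $j$, for some $\varrho_j>0$. Let $\tau=\min_j\varrho_j$. For $t\in[0,1]$, split the center of each spider of class $j$ independently with probability $t\tau/\varrho_j$, dividing the legs at random into two groups of $D$. For the resulting graph, define
\[
\Xi=\frac1\pi\sum_j\arg(x_j+\zeta),\qquad \zeta=\eps+i\eps^2 .
\]

\emph{Effect of one split.} Removing a row and the corresponding column from $\mH+\zeta$ decreases $\Xi$ by $\frac1\pi$ times the argument of the Schur complement, which lies in $(0,\pi)$. Indeed, the two quantities agree modulo $2$, are continuous in $\zeta$, and agree as $\zeta\to i\infty$. Removing the center, or its two halves, leaves the same matrix. In the local limit, splitting one spider therefore changes $\Xi$ by
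\begin{equation}\label{increment}
\frac1\pi\big[\arg(1+\zeta+\Sigma_1)+\arg(1+\zeta+\Sigma_2)-\arg(1+\zeta+\Sigma_1+\Sigma_2)\big]\ge-1,
\end{equation}
where $\Sigma_1,\Sigma_2$ are the sums of the messages $\phi$ arriving along the two groups of legs.

The subtrees at the feet are independent copies of the split tree with a blue root. The vertices joined to such a root by blue paths form a Poisson$(\alpha')$ tree, and red children contribute nonnegative imaginary parts to (\ref{bp}). So Lemma \ref{lem:unstable} applies for every $t$ and $\zeta$. The variables $\beta$ at the feet are thus independent, have a common law that does not depend on $j$, and satisfy $\PP(|\beta|\ge\delta/2)\ge\delta$.

Call the spider good if no foot has $|\beta|\in I_j$ and each group has at least two feet with $|\beta|\ge\delta/2$. Since the $I_j$ are disjoint, the probability of not being good, averaged over $j$, is at most $2D/L+2/24=1/6$.

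If we omit $\zeta$ inside a leg, (\ref{bp}) shows that its message is $x/(1-x)$, where $x=\beta\prod\omega_e^2$. This is within $1/(19D)$ of $-1$ when $|\beta|$ is above $I_j$, and within $1/(19D)$ of $0$ when $|\beta|$ is below $I_j$. As $\zeta\to0$, the M\"obius map of the leg converges uniformly on the Riemann sphere, and uniformly in the allowed weights. So for small $\eps$ the same statements hold with $1/(10D)$. For a good spider, both $1+\zeta+\Sigma_1$ and $1+\zeta+\Sigma_2$ are then within $1/5$ of negative integers, and (\ref{increment}) is at least $1/2$. Its expectation, averaged over $j$, is at least $\frac12\cdot\frac56-\frac16=\frac14$.

\emph{Conclusion.} The derivative of $\EE\Xi$ in $t$ is the expected sum of these increments over all spiders, with weights $\tau/\varrho_j$. The increments are bounded, so $\EE\Xi/n$ increases by at least $\tau L/4-o(1)$ between $t=0$ and $t=1$. At $t=1$, Lemma \ref{lem:index} with $\eps/2$ gives $\EE\Xi\le\EE m_{\rm hv}+O(\eps n)+o(n)$. Letting $n\to\infty$ and then $\eps\to0$, we find
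\[
\nu_u((-\infty,0))\le\frac\alpha2\PP(u|W|>1)-\frac{\tau L}4 .
\]
Since $\nu_u(\{0\})=0$, w.h.p.\ $m_{\rm hv}-n_-(\mH)\ge\tau Ln/8$. Lemma \ref{lem:real} proves (ii), and hence (i) in this case. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bulk} when $r\ge w_{\max}$}\label{sec:light}
Fix $r<1/u<r_*$, so that no edge is heavy. On a rooted tree, for real finitely supported $f$,
\[
\langle f,\mH f\rangle=f_o^2+\sum_v\sum_{v'\text{ child of }v}\frac{(f_{v'}-\omega_{vv'}f_v)^2}{1-\omega_{vv'}^2}\ge f_o^2 .
\]
Thus $\nu_u$ is carried by $[0,\infty)$. For $\zeta=\eps+i\eta$ we have $|\beta|\le1+1/\eps$, and $\beta$ has a limit in $[0,1)$ as $\eta\downarrow0$.

Keep each edge with probability $t$, and consider $\log|\det(\mH+\zeta)|+\sum_e\log(1-\omega_e^2)$. At $t=0$ this is $n\log|1+\zeta|$. Adding an edge changes it by a bounded amount. In the local limit, a $2\times2$ determinant shows that the change is $\log|1-\omega^2\beta\beta'|$, where $\beta,\beta'$ come from independent Poisson$(t\alpha)$ trees. We integrate over $t$, let $\eta\downarrow0$, and apply Lemma \ref{lem:unstable} for $t\ge\alpha'/\alpha$. This gives
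\[
\frac\alpha2\EE\log(1-u^2W^2)+\int\log(x+\eps)\,d\nu_u(x)\le\eps-\frac{\alpha-\alpha'}8\,u^2\,\EE W^2\,\delta^4 .
\]
Choose $\eps$ so that the right side is $-3\delta'<0$. For complex $u'$ near $u$, the Bethe Hessians at $u'$ and $u$ differ by $O(|u'-u|m)$ in trace norm. By Mirsky's inequality, so do their sequences of singular values in $\ell^1$. It follows from (\ref{ihara}) that w.h.p.\ $\log|\det(I-u'\mB)|\le-2\delta'n$ on a small fixed disc centered at $u$ and contained in $\{|u'|<1/r\}$.

Let $f(z)$ be the average of $\log|1-u'z|$ over this disc, so that $\sum_if(\lambda_i)\le-2\delta'n$. The function $f$ is continuous, grows logarithmically, and equals $\log|1-uz|$ for $|z|\le r$. There it is within $\delta'/(2\alpha)$ of $\operatorname{Re}P$, for some polynomial $P$ of degree $\ell$ with $P(0)=0$. Since $G$ has few short cycles, $\operatorname{tr}P(\mB)=o(n)$. Hence, w.h.p.,
\[
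\sum_{|\lambda_i|>r}|f(\lambda_i)-\operatorname{Re}P(\lambda_i)|\ge\delta'n .
\]
We also have $\sum_i|\lambda_i|^{2\ell}\le\sum_{e,e'}|(\mB^\ell)_{ee'}|^2\le\kappa n$ w.h.p. By the Cauchy--Schwarz inequality, the displayed sum has at least $\delta_0n$ terms. \hfill$\blacksquare$

\subsection{Sums over long walks}
Let $r>r_*$, and choose $q\in(0,2]$ with $\rho(q)<r$. We divide the weights, $r$ and the $\mu_i$ by a common constant so that
\[
\alpha\EE|W|^q<1<r .
\]
Condition on labels for which every cluster has size $n/k+O(n^{2/3})$. The weighted adjacency matrix $A$ has independent entries above the diagonal, and for large $n$
\begin{equation}\label{rows}
\EE|A_{aa'}|^q\le\kappa/n,\qquad \sum_{a'}\EE|A_{aa'}|^q\le1 .
\end{equation}
If $q>1$, let $\bar A_{aa'}=\frac\alpha n\EE[w\,|\,c_a,c_{a'}]$, diagonal included. Then $\bar A=\frac1n\Phi\Theta\Phi^T$, where $\Phi^T\Phi=nI_k$, the columns $\varphi_i$ of $\Phi$ are bounded functions of the labels, and $\Theta$ is diagonal with entries $\theta_i=\mu_i+O(n^{-1/3})$. If $q\le1$, put $\bar A=0$ and $\Theta=0$.

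Let $h=\lfloor a_0\log n\rfloor$, where $a_0$ is small, and let $M$ be a large integer chosen after $a_0$. The constants $\kappa$ below do not depend on $a_0$, so $\kappa^h$ is an arbitrarily small power of $n$. The symbol $\Lambda$ stands for powers of $\log n$, which may depend on $M$. We write $\|\cdot\|_q$ for the entrywise $\ell^q$ norm. It is submultiplicative because $q\le2$.

Let $\mathcal A$ be the event that degrees are at most $\log n$, that every ball of radius $3h$ contains at most one cycle, and that every connected subgraph with at most $20Mh$ edges has at most $M'$ independent cycles. This event is preserved by deleting edges. The expected number of trees on $v$ vertices with $j$ additional edges is $O(n(e\alpha)^v(\alpha v^2/n)^j)$. So $\mathcal A$ holds w.h.p.\ for small $a_0$ and a large constant $M'$. Let $\mathcal B$ be the event that $|w_\gamma|\le1$ for every cycle $\gamma$.

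Consider walks $x=(x_0,\dots,x_\ell)\in[n]^{\ell+1}$ and a set $T\subset[\ell]$ of at most $M+2$ times, called \emph{junctions}. We require every \emph{stretch}, meaning a maximal run of times outside $T$, to have length at most $3h$. The weight of $x$ is
\begin{equation}\label{weight}
\sum_{T'\subset T}\ \prod_{t\in T'}(-\bar A_{x_{t-1}x_t})\prod_{t\notin T'}A_{x_{t-1}x_t}\prod_{t,t+1\in[\ell]\setminus T'}\ind(x_{t-1}\ne x_{t+1}).
\end{equation}
Each end of the walk is treated in one of two ways. At a \emph{pinned} end, the end step is a prescribed ordered pair. At a \emph{summed} end, the end step must be a junction, and we multiply the weight by the value of some $\varphi_i$ at the end vertex. Summing over walks gives an array $\mathcal Z$ indexed by the pinned steps. It is a matrix, a vector or a number.

\begin{lemma}\label{lem:walk}
W.h.p., if $\mathcal B$ holds, then all these arrays satisfy $\|\mathcal Z\|_q^q\le\Lambda n$.
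\end{lemma}
\begin{IEEEproof}
\emph{Patterns.} A junction is \emph{free} if its pair $\{x_{t-1},x_t\}$ is not a loop and is used at no other time. The indicators involving it then equal one, and it contributes the factor $(A-\bar A)_{x_{t-1}x_t}$. At every other junction we expand (\ref{weight}), obtaining either a \emph{real} step $A$ or a \emph{mean} step $-\bar A$. Steps outside $T$ are real. A \emph{pattern} is a walk up to relabeling of the vertices, together with these choices.

On $\mathcal A$, the real steps of a contributing pattern form a graph with boundedly many components, leaves and independent cycles. It is a subdivision of a multigraph of bounded size. Each stretch lies in a ball with at most one cycle, so its endpoints determine it up to two choices. There are thus at most $\Lambda$ patterns and at most $\Lambda$ arrays. It suffices to bound one pattern, with failure probability an arbitrary negative power of $\log n$.

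\emph{Levels.} Fix a pattern with $\nu$ mean steps. They cut it into $\nu+1$ non-backtracking walks. While a stretch makes at least three full turns around its cycle, delete one turn. The number $m_e$ of remaining real or free steps on an edge $e$ is then bounded. Let $F_j$ be the graph of edges with $m_e\ge j$, where $F_1$ includes all vertices of the pattern. The deleted turns lie in $F_2$. Let $\chi_j$ be the number of vertices of $F_j$ minus its number of edges.

One visit of a non-backtracking walk to a vertex uses each incident edge at most once. So the number of levels $F_j$ containing a vertex is at most its number of visits. Each of the $\nu+1$ walks has one more visit than it has steps, and therefore
\begin{equation}\label{euler}
\sum_j\chi_j\le\nu+1 .
\end{equation}

For an injection $\psi$ of the vertices of $F_j$ into $[n]$, let $A(\psi F_j)$ be the product of the corresponding entries of $A$. For $j\ge2$, put $Y_j=\sum_\psi|A(\psi F_j)|^q$. Summing along a spanning forest and using (\ref{rows}) gives $\EE Y_j\le\Lambda n^{\chi_j}$.

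Now fix an injection $\psi$ of $F_2$ and the pinned steps. Let $X_\psi$ be the sum, over all compatible extensions of $\psi$ to $F_1$, of the product of the factors on $F_1\setminus F_2$, the factors $-n\bar A$ of the mean steps, and the factors $\varphi_i$. Let $Y_1$ be the sum of $|A(\psi F_2)X_\psi|^q$ over $\psi$ and the pinned steps. On $\mathcal B$ the deleted turns have weight at most one in modulus. The contribution of the pattern to an entry of $\mathcal Z$ is therefore at most
\[
n^{-\nu}\prod_{j\ge3}Y_j^{1/q}\ \sum_\psi|A(\psi F_2)|\cdot|A(\psi F_2)X_\psi| .
\]
By the Cauchy--Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_q$, the $q$-th powers of these contributions sum to at most $n^{-\nu q}\prod_{j\ge1}Y_j$. We will show that
\begin{equation}\label{first}
\EE[Y_1;\mathcal A]\le\Lambda\,n^{\nu(q-1)+\chi_1}.
\end{equation}
Markov's inequality for the boundedly many $Y_j$, together with (\ref{euler}), then gives the bound $\Lambda n^{-\nu q+\nu(q-1)+\nu+1}=\Lambda n$.

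\emph{Proof of (\ref{first}).} If $q\le1$, then $\nu=0$, and (\ref{first}) follows from the subadditivity of $|\cdot|^q$ and (\ref{rows}). Let $q>1$. Declare each pair outside $\psi F_2$ special independently with probability $1/(2\ell)$. Let $X'_\psi$ be the part of $X_\psi$ in which the free steps are special and the other edges of $F_1\setminus F_2$ are not. Every extension is retained with the same probability, which is at least $1/\Lambda$. By Jensen's inequality, it is enough to treat $X'_\psi$. We may also replace $\mathcal A$ by the weaker event that the graph of non-special edges satisfies $\mathcal A$.

Condition on the selection and on all non-special pairs. Then $X'_\psi=\sum_Ia_I\xi_I$ is a homogeneous multilinear form of degree at most $M+2$ in the independent centered variables $\xi=A-\bar A$ of the special pairs. The inequality of von Bahr and Esseen \cite{vBE} states that $\EE|\sum_i d_i|^q\le2\sum_i\EE|d_i|^q$ for martingale differences $d_i$ and $1\le q\le2$. Applying it once for each degree, we get
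\[
\EE|X'_\psi|^q\le2^{M+2}\sum_I|a_I|^q\,\EE|\xi_I|^q .
\]

We count the nonzero terms in $a_I$. The set $I$ gives the positions of the free steps, up to boundedly many choices. The pair of a mean step is a loop, a non-special edge, or a pair shared by at least two mean steps. So the mean steps have $O((n\log n)^\nu)$ possible positions. A real junction lies in $F_2$ or coincides with a mean step, so its position is known. The ends are pinned or are junctions. Every stretch now has known endpoints, and hence at most two possibilities.

It follows that $|a_I|^q$ is at most $\Lambda n^{\nu(q-1)}$ times the sum of the $q$-th powers of its terms. Take expectations, and sum over all injections of $F_1$ using (\ref{rows}) and $\EE|\xi|^q\le\kappa/n$. This proves (\ref{first}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:out}}
Suppose first that $q\le1$. Since $q\log\rho(q)$ is convex, the sublevel sets of $\rho$ are intervals, so $|\mu_i|\le\rho(1)\le\max(r,r_1)$. No $\mu_i$ is then expected among the outliers, in agreement with our choice $\Theta=0$. In this case we replace every $\mu_i$ by $0$ below. If $q>1$, then $r_1<r$. So in both cases the mean outliers to be found are the $\mu_i$ with $|\mu_i|>r$.

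In Steps 1 to 3, all statements hold w.h.p.\ on the event $\mathcal B$. Step 4 removes this restriction.

\emph{Step 1: a decomposition of $\mB^h$.} Write $\mB^h=\mP+\mU\mV$, where
\[
\mP=\mB^{h-2}(\mB^2-\mS\bar A\mC),\qquad \mU=\mB^{h-2}\mS\Phi\Theta,\qquad \mV=\tfrac1n\Phi^T\mC .
\]
Put $b=(1-1/q)/2$ if $q>1$, and $b=1/4$ otherwise. For all $j\ge0$ and $0\le t<h$, we claim that
\begin{align}
\|\mP^j\mB^t\|_q&\le\Lambda n^{1/q}r^{jh/2},\label{e1}\\
\|\mP^j\mU e_i\|_q&\le\Lambda n^{1/q}\max(1,|\mu_i|)^h\,r^{jh/2},\label{e2}\\
\|\mV\mP^j\mU-\ind(j=0)\Theta^h\|&\le n^{-b}r^{jh/2}.\label{e3}
\end{align}
For $j\le M$, these hold without the factor $r^{jh/2}$. Indeed, each factor $\mP$ contributes one junction to (\ref{weight}). Apart from the identity, the matrix $\mP^j\mB^t$ is $\mK$ times an array with both ends pinned, with rows permuted. This gives (\ref{e1}).

In (\ref{e2}) and (\ref{e3}), an end is summed against some $\varphi_i$ without being a junction. Write its step as $A=(A-\bar A)+\bar A$. The first term makes it a junction. The second shortens the walk by one step and gives a factor $\theta_i$, because $\bar A\varphi_i=\theta_i\varphi_i$. Repeat until a junction is reached or the walk is exhausted, and apply Lemma \ref{lem:walk}. This gives (\ref{e2}). In (\ref{e3}), the exhausted walk gives $\Theta^h$, and the other terms are at most $\kappa^h\Lambda n^{1/q-1}\le n^{-b}$.

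For $j>M$, submultiplicativity gives $\|\mP^j\|_q\le(\Lambda n^{1/q})^{2j/M}$. If $M$ is large, this is at most $n^{-10/q}r^{jh/2}$, and all three bounds follow.

\emph{Step 2: the mean outliers.} For $|u|\le1/r$, put $z=u^h$. By (\ref{e1}), the series $\mR=\sum_jz^j\mP^j$ converges to $(I-z\mP)^{-1}$. By (\ref{e3}),
\[
\det(I-z\mB^h)=\det(I-z\mP)\det(I_k-z\mV\mR\mU),\qquad z\mV\mR\mU=z\Theta^h+O(n^{-b}).
\]
Apply Rouch\'e's theorem on the boundary of the union of the discs $|1-z\theta_i^h|\le n^{-b/2}$. It matches the eigenvalues of $\mB$ outside radius $r$ with the $\mu_i$ outside that radius, in such a way that $\lambda^h=\mu_i^h(1+O(n^{-b/2}))$. The same holds with $h+1$ in place of $h$. Dividing the two relations gives $\lambda=\pm\mu_i(1+O(n^{-b/2}))$. Whichever exponent is odd then fixes the signs and the multiplicities.

\emph{Step 3: typical vertices.} Mark a bounded number of uniformly random vertices, and put $\mN=\mC\mR\sum_{t<h}(u\mB)^t\mS$. Uniformly in $|u|\le1/r$, for marked $a$ and $a'$,
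\begin{equation}\label{typical}
\|\mN e_a\|_q\le\Lambda,\qquad \mN_{a'a}=o(1),\qquad \|e_a^T\mC\mR\mU\|\le\kappa^h .
\end{equation}
To see this, bound the series entrywise using $|u|\le1/r$, and apply Markov's inequality to a random row or column in (\ref{e1}) and (\ref{e2}). In $\mN e_a$, the terms with $j\ge1$ have total norm at most $\Lambda r^{-h/2}$. The term $j=0$ vanishes at $a'$, because w.h.p.\ no non-backtracking walk of length between $1$ and $h$ joins $a$ to $a'$, even if $a=a'$. Woodbury's formula gives
\[
\mC(I-u\mB)^{-1}\mS=\mN+z\,\mC\mR\mU\,(I_k-z\mV\mR\mU)^{-1}\,\tfrac1n\Phi^T\mN .
\]
On the circle $|u|=1/r$ the middle inverse is bounded, and $\frac1n\Phi^T\mN e_a=O(\Lambda n^{-1/2})$. So on this circle the entries of $\mC(I-u\mB)^{-1}\mS$ between marked vertices are $o(1)$.

\emph{Step 4: short cycles.} The expected number of cycles of length $\ell$ with $|w_\gamma|>1$ is at most $k(\alpha\EE|W|^q)^\ell$, which is summable. Given $\eps>0$, we can therefore choose $\ell_0$ and $N_0$ so that the following holds with probability at least $1-\eps$. The union $G_0$ of the cycles of length at most $\ell_0$ consists of at most $N_0$ vertex-disjoint cycles, and $G'=G-E(G_0)$ satisfies $\mathcal B$.

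A union of disjoint cycles on $v$ vertices has $v$ edges. Adding it to a graph multiplies the probability of that graph by $(1+o(1))(\alpha/n)^v$. On the event above, the law of $(G',V(G_0))$ is thus bounded by a constant times the law of $G$ with boundedly many uniform marked vertices. Hence Steps 1 to 3 apply to $G'$, with the vertices of $G_0$ marked.

Use primes for the operators of $G'$, and the index $0$ for those of $G_0$. By Schur's formula, on $|u|=1/r$,
\[
\frac{\det(I-u\mB)}{\det(I-u\mB')}=\det\big(I-u\mB_0-u^2\mS_0\mC'(I-u\mB')^{-1}\mS'\mC_0\big)=\prod_{\gamma\subset G_0}(1-u^{|\gamma|}w_\gamma)^2+o(1).
\]
Multiply by $\prod(1-u\lambda')$, taken over the outliers $\lambda'$ of $\mB'$. The left side becomes analytic on $|u|\le1/r$, with the same zeros as $\det(I-u\mB)$. By Step 2 and the maximum principle, it is uniformly within $o(1)$ of
\[
\prod_{|\mu_i|>r}(1-u\mu_i)\prod_{\gamma\subset G_0}(1-u^{|\gamma|}w_\gamma)^2 .
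\]
This polynomial has bounded degree and coefficients. By the conditions on $r$, its zeros stay away from the circle in probability. Rouch\'e's theorem gives the matching. Longer cycles have no root outside radius $r$, and $\eps$ is arbitrary. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:vec}}
Since $\rho(1)\ge|\mu_2|>r_1$, we can take $q>1$ and $\rho(q)<r<|\mu_2|$ above. By Theorem \ref{thm:out}, the eigenvalue $\lambda=\mu_2+o(1)$ is simple, and hence real. Put $u=1/\lambda$, and let $\mP,\mU,\mV,\mR,\mN$ refer to $G'$. Split the eigenvector as $v=(v_0,v')$, and put $y=u\mC_0v_0$ and $\xi=z\mV v'\in\mathbb R^2$. The eigenvalue equation reads
\[
(I-u\mB')v'=\mS'y,\qquad (I-u\mB_0)v_0=u\mS_0\mC'v' .
\]
The first equation gives $v'=\mR\sum_{t<h}(u\mB')^t\mS'y+\mR\mU\xi$, so that
\[
\mC'v'=\mN y+\mC'\mR\mU\xi,\qquad (I_2-z\mV\mR\mU)\xi=\tfrac zn\Phi^T\mN y .
\]
The inverse of $I-u\mB_0$ is bounded in probability, so the second equation and (\ref{typical}) give $\|v_0\|+\|y\|\le\kappa^h\|\xi\|$. In particular $\xi\ne0$, and $(I_2-z\Theta^h)\xi=O(n^{-b}\|\xi\|)$. Since $|\mu_1|\ne|\mu_2|$, it follows that $\xi_1=O(n^{-b}|\xi_2|)$. Normalize $\xi_2=\theta_2^{-h}$. By (\ref{e2}), the terms $j\ge1$ of $\mR$ are negligible, and we obtain
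\[
\big\|\mC v-\theta_2^{-(h-1)}\,\mC'(\mB')^{h-2}\mS'\varphi_2\big\|_q=o(n^{1/q}).
\]

We may choose the sign of $\varphi_2$ so that $\varphi_2=\sigma+O(n^{-1/3})$. The neighborhoods of radius $h$ of two typical vertices can be coupled w.h.p.\ with independent labeled Galton--Watson trees \cite{BLM}. So the empirical law of $(\sigma_i,(\mC v)_i)$ is asymptotically the law of $(\sigma_o,Z_{h-1})$, where
\[
Z_\ell=\mu_2^{-\ell}\sum_{|a|=\ell}w_a\sigma_a
\]
and $w_a$ is the product of the weights from $o$ to $a$. This is a martingale with $Z_0=\sigma_o$. The inequality of \cite{vBE} gives $\EE|Z_{\ell+1}-Z_\ell|^q\le\kappa(\rho(q)/|\mu_2|)^{q\ell}$. Therefore $Z_\ell$ converges in $L^q$ to some $Z$ with $\EE[Z\,|\,\sigma_o]=\sigma_o$. The function $\PP(Z>t\,|\,\sigma_o=1)-\PP(Z>t\,|\,\sigma_o=-1)$ has integral $2$ in $t$. Any continuity point of the law of $Z$ at which it is positive can serve as the threshold. \hfill$\blacksquare$

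\subsection{Proof of Corollary \ref{cor}}
Since $|W|\le1$, we have $\rho(q)\ge(\alpha/\alpha_c)^{1/q}$ for $q\le2$, with equality at $q=2$. If $\alpha>\alpha_c$, then $r_*=r_1=\sqrt{\alpha/\alpha_c}>1$. No cycle root lies outside the bulk, and (ii) follows from Theorems \ref{thm:bulk} and \ref{thm:out}.

If $\alpha\le\alpha_c$, then $r_1\ge\alpha/\alpha_c=\mu_2$, so all outliers come from cycles. The numbers of cycles of each length $\ell$ converge to independent Poisson variables of mean $\alpha^\ell/(2\ell)$. Short cycles are disjoint w.h.p., so their weights are independent, and long cycles were bounded in Step 4. This gives the limit law. Finally, the function $\psi(q)=q\log\rho(q)$ is convex, so $q\psi'(q)-\psi(q)$ is nondecreasing. Hence $r_*<\rho(2)$ exactly when $2\psi'(2)>\psi(2)$, which is the condition $\alpha<\alpha_f$. \hfill$\blacksquare$

\section{Conclusion}
We have located the edge of the weighted non-backtracking spectrum at every sampling rate above percolation, and identified all eigenvalues beyond it. The second moment of the weights gives the right edge for the weights (\ref{optimal}) above $\alpha_c$. At lower rates, or with imperfect weights, a smaller moment can take over, and clustering can succeed before the second moment condition is met. Our eigenvector result is restricted to two clusters, and we make no claim about eigenvectors inside the bulk. We have also not determined how fast the fraction of eigenvalues outside radius $r$ vanishes as $r\uparrow r_*$, which is a natural next question.

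\end{document}
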